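# Optimal Acceleration of Approximate Ball-Proximal Steps: Constant-Factor Errors and Power-Law Anchoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex minimization with an approximate ball oracle. Given a center, the oracle returns a point within distance $\rho t$ that is at least as good as every point within distance $t$, together with its objective value. No subgradient is available. We show that acceleration remains possible for every fixed $\rho>1$, and we determine its optimal exponent.

Let $D$ bound the initial distance to a minimizer and let $H=\pi^{-1}\arcsin(1/\rho)$. Up to powers of $\ln(D/t)$, the dimension-free number of calls needed to reduce the objective gap by a factor $\varepsilon$ is
$$
\Big(\frac Dt\ln\frac1\varepsilon\Big)^{1/(1+H)},
$$
until this quantity saturates at $(D/t)^{1/H}$. The exponent rises continuously from the exact-oracle value $2/3$ and stays below one. It equals $4/5$ for $\rho=\sqrt2$ and $6/7$ for $\rho=2$. The method anchors each step at a power-law average of earlier steps, and needs neither smoothness, Lipschitz continuity, nor the optimal value. The matching lower bound uses a polyhedral function built on a conditional basis.

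**Keywords:** ball-proximal point method; inexact oracle; acceleration; oracle complexity; fractional differences.

**Mathematics Subject Classification (2020):** Primary 90C25; Secondary 90C60, 46B15.

## 1 Introduction

Consider the problem
$$
\min_{x\in\mathbb R^d}f(x)
$$
for a proper, closed, convex function $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$. Let $\mathbb B(x,t)$ be the closed Euclidean ball and let $F_t(x)=\min_{z\in\mathbb B(x,t)}f(z)$ be the ball envelope. An exact ball oracle returns a point attaining $F_t(x)$. Iterating it gives the ball-proximal point method (BPM) of Gruntkowska et al. (2025). From distance $D$, BPM needs order $D/t$ calls even to halve the gap of $f(x)=|x|$. Carmon et al. (2020) showed that, with better centers, about $(D/t)^{2/3}$ calls suffice.

Ball subproblems are rarely solved exactly. We ask how much of this acceleration remains when they are solved only up to a constant factor. A *call* to a *$\rho$-approximate ball oracle* takes any center $x\in\mathbb R^d$ and returns a point $u$ and a value $v\in\mathbb R\cup\{+\infty\}$ with
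$$
\|u-x\|\le\rho t,\qquad f(u)\le v\le F_t(x). \tag{1}
$$
The basic case is $v=f(u)$. The freedom to report a larger value is used in Section 6.

**Standing assumptions.**

**Assumption 1 (Convex objective with a nearby minimizer).** The function $f$ is proper, closed, and convex. The method is given $x^0\in\operatorname{dom}f$, the value $f(x^0)$, and a number $D\ge3t$ such that some minimizer $x^\star$ satisfies $\|x^0-x^\star\|\le D$.

**Assumption 2 (Approximate calls).** The numbers $t>0$ and $\rho>1$ are fixed and known. All further access to $f$ is through (1). Replies may be adversarial and may depend on earlier calls.

We write $f_\star=\min f$, $\Delta_0=f(x^0)-f_\star$, and
$$
R=\frac Dt,\qquad L=\ln\frac1\varepsilon,\qquad H=\frac1\pi\arcsin\frac1\rho\in\Big(0,\frac12\Big).
$$
The letter $C$ denotes constants that depend only on $\rho$. The notation $\widetilde O$ hides factors $C(\ln R)^C$. Table 1 lists the results.

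**Table 1.** Call counts at a glance.

| Result | Setting | Number of calls | See |
|---|---|---|---|
| Acceleration | $L\le R^{1/H}$ | $\widetilde O\big((RL)^{1/(1+H)}\big)$ | §4.2 |
| Saturation | $L>R^{1/H}$ | $\widetilde O(R^{1/H})$ | §4.3 |
| Lower bound | Every accuracy | $\Omega\big(\min\{(RL)^{1/(1+H)},R^{1/H}\}\big)$ | §5 |
| Distance error $\sigma t$ | Optimal values reported; $\varepsilon$ fixed | $R^{\pi/(\pi+\arccos\sigma)+o(1)}$ | §6 |

### 1.1 One oracle, one exponent

Let $\mathcal N_\rho(R,\varepsilon)$ be the least $K$ such that, in every dimension, some deterministic method making at most $K$ calls guarantees $f(\hat x)-f_\star\le\varepsilon\Delta_0$.

**Theorem 1.1 (Optimal acceleration).** *For every $\rho>1$, $R\ge3$, and $0\le\varepsilon\le1/2$,*
$$
C^{-1}\Psi\le\mathcal N_\rho(R,\varepsilon)\le C(\ln R)^C\,\Psi,\qquad \Psi=\min\big\{(RL)^{1/(1+H)},\,R^{1/H}\big\}.
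$$

Appendix B.9 assembles the proof. Condition (1) covers several kinds of inexactness.

1. *Distorted trust regions.* Minimize $f$ over any compact set between $\mathbb B(x,t)$ and $\mathbb B(x,\rho t)$. The set may be unknown and may change at every call.
2. *Early stopping.* Run a solver on the ball of radius $\rho t$ long enough to match the optimum of the ball of radius $t$.
3. *Relative error without a certificate.* Suppose $\|u-x\|=\rho t$ and some unreported $g\in\partial f(u)$ makes an angle of at most $\arccos(1/\rho)$ with $x-u$. Then $\langle g,z-u\rangle\ge0$ on $\mathbb B(x,t)$, so (1) holds.

### 1.2 Extending the acceleration theory

Richtárik and Li (2026) prove that exact BPM reduces the gap by a factor $\exp(-2K^2/R^2)$ in $K$ steps. They note that turning such counts into work requires a model of the subproblem solver.

The accelerated guarantee of Carmon et al. (2020, Theorem 6) assumes smoothness, evaluates gradients, and needs a subproblem error that shrinks with the target accuracy. The Monteiro–Svaiter framework tolerates a constant relative error and retains the exponent $2/3$ (Monteiro and Svaiter, 2013; Carmon et al., 2022), but its momentum update uses a true gradient at the returned point. Abdikarimova et al. (2026) analyze unaccelerated BPM with errors as large as a constant fraction of the radius. For general convex objectives in that regime, their bound is linear in $R$ and polynomial in $1/\varepsilon$.

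Theorem 1.1 shows that a count sublinear in $R$ and logarithmic in $1/\varepsilon$ needs neither accurate steps nor subgradients. It also shows that, without subgradients, every fixed $\rho>1$ changes the exponent. The exponent is $2/3+\Theta(\sqrt{\rho-1})$ as $\rho\downarrow1$, and $1-1/(\pi\rho)+O(\rho^{-2})$ as $\rho\to\infty$.

### 1.3 Related work

For a linear function on a polytope, (1) is the local linear optimization oracle of Garber and Hazan (2016). Cohen et al. (2017) use a similar relaxation in box-constrained Newton methods. Our outer recursion has the form introduced by Nesterov (1983). Combining it with projections and a search over levels follows the bundle-level methods of Lan (2015).

Comparing an iterate with later iterates is the self-contraction idea used by Richtárik and Li (2026, Lemma 4.3). Summing such comparisons against a positive kernel and checking the result in the frequency domain is in the spirit of Zames and Falb (1968).

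The lower bound combines the resisting oracle of Nemirovski and Yudin (1983) with geometrically decreasing slopes, as in Richtárik and Li (2026, Theorem 4.11). Its basis is due to Babenko (1948), and the angle estimate for that basis is the argument of Helson and Szegő (1960). Hiding directions in a random frame is standard; see Woodworth and Srebro (2017).

## 2 Sublevel geometry of approximate steps

Let $S_\ell=\{x:f(x)\le\ell\}$. For the rest of the paper, fix
$$
\beta=H\Big(1-\frac1{2\ln R}\Big),\qquad \gamma=\frac12\Big(\sin\pi\beta+\frac1\rho\Big),\qquad \eta=\gamma-\sin\pi\beta=\frac1\rho-\gamma .
$$
These parameters satisfy
$$
H/2\le\beta<H,\qquad \eta^{-1}\le C\ln R,\qquad \gamma^{-1}-\rho\ge\eta. \tag{2}
$$

### 2.1 Approximate projection

The first procedure moves a point $u\in S_\ell$ toward a given point $c$.

**Retract.** While $\|u-c\|>t/\gamma$, call the oracle at the point of the segment $[u,c]$ at distance $t/\gamma$ from $u$. If the reported value is at most $\ell$, replace $u$ by the returned point. Otherwise stop. Output $u$.

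**Lemma 2.1 (Retraction).** *Retract makes at most $1+\|u-c\|/(\eta t)$ calls. Its output $y$ lies in $S_\ell$ and satisfies*
$$
\gamma\|y-c\|\le\max\{t,\operatorname{dist}(c,S_\ell)\}.
$$

See Appendix B.1 for the proof. The approximation factor $1/\gamma$ is nearly $\rho$, however far $c$ is from the sublevel set.

### 2.2 Reaching an intermediate level

The second procedure supplies a starting point for Retract. Its inputs are levels $\ell,\hat\ell$, a point $y\in S_\ell$, a point $\hat c$, and $\alpha\in[1/3,1)$.

**Interpolate.** For $m=1,2,4,\dots$, put $\tau=1-\alpha^{1/m}$ and $u_0=y$. For $i=1,\dots,m$, let $(u_i,v_i)$ be the reply at $(1-\tau)u_{i-1}+\tau\hat c$. Output $u_m$ for the first $m$ with $v_m\le\alpha\ell+(1-\alpha)\hat\ell$.

**Lemma 2.2 (Interpolation).** *Suppose $e=\operatorname{dist}(\hat c,S_{\hat\ell})<\infty$. Then Interpolate makes at most $2(1+3e/t)$ calls, and its output $u$ satisfies*
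$$
f(u)\le\alpha\ell+(1-\alpha)\hat\ell,\qquad \|u-\alpha y-(1-\alpha)\hat c\|\le\rho(t+3e).
$$

Appendix B.2 contains the proof. The level is met exactly, at a cost that does not depend on the steepness of $f$.

## 3 Power-law anchoring and stability

Exact BPM decreases the squared distance to a minimizer by at least $t^2$ per nonterminal step. An approximate step can increase it by order $tD$. We therefore compare each step with an average of later steps, and choose its center by the mirror-image average of earlier ones.

Let $\mu=1-\cos\pi\beta$, let $Y$ have the $\mathrm{Beta}(\beta,1-\beta)$ distribution, and define
$$
w_j=\mathbb E\big[\mu Y(1-\mu Y)^{j-1}\big]\quad(j\ge1),\qquad p_0=\mu,\qquad p_j=(1-\mu)w_j\quad(j\ge1).
$$
Both sequences sum to one. Both are nonincreasing, since $w_1\le\mu$. The weights $w_j$ mix exponential averages over all time scales and have a power-law tail.

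For a sequence with $z^k=z^0$ when $k\le0$, define the *anchor* and the *look-ahead point* by
$$
a^k=\sum_{j\ge1}w_jz^{k-j},\qquad b^k=\sum_{j\ge0}p_jz^{k+j}. \tag{3}
$$
The method computes only the anchor.

**Theorem 3.1 (Stability of anchored sequences).** *Suppose that $z^k=z^\star$ for $k>N$, that $\|z^\star-z^0\|\le T$, and that for some $h\ge0$,*
$$
\gamma\|z^k-a^k\|\le\|b^k-a^k\|+h\qquad(1\le k\le N). \tag{4}
$$
*For $\theta\in(0,1]$, let $x^0=z^0$ and $x^k=(1-\theta)x^{k-1}+\theta z^k$. Then, with $M=C\eta^{-1}(TN^{1/2-\beta}+h\sqrt N)$,*
$$
\sum_{k=1}^N\|z^k-a^k\|^2\le M^2,\qquad \sum_{k=1}^N\|x^k-x^{k-1}\|^2\le4\theta^{2-2\beta}M^2 . \tag{5}
$$
*In particular, $\sum_{k=1}^N\|z^k-z^{k-1}\|^2\le4M^2$.*

The proof appears in Appendix B.3. Up to a boundary term, the $\ell^2$ norm of $b-a$ is at most $\sin\pi\beta$ times that of $z-a$. Hypothesis (4) gives the opposite comparison with the larger factor $\gamma$. The requirement $\sin\pi\beta<1/\rho$ is the source of $H$.

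## 4 Accelerated objective-gap bounds

### 4.1 Tracking prescribed levels

Fix $\theta\in(0,1/2]$ and $q=1-\theta$. Start from any point $x^0=z^0$ with a known finite bound $\ell_0\ge f(x^0)$.

**Anchored BPM.** At step $k\ge1$, given a target $\lambda_k$:

1. Compute $a^k$ from (3) and set
$$
\begin{aligned}
c^k&=qx^{k-1}+\theta a^k, &\ell_k&=q\ell_{k-1}+\theta\lambda_k,\\
\hat c^k&=q^2x^{k-1}+(1-q^2)a^k, &\hat\ell_k&=q^2\ell_{k-1}+(1-q^2)\lambda_k .
\end{aligned}
$$
2. Run Interpolate with levels $\ell_{k-1},\hat\ell_k$, points $x^{k-1},\hat c^k$, and $\alpha=q/(1+q)$.
3. Retract its output toward $c^k$ at level $\ell_k$. Call the result $x^k$.
4. Define $z^k$ by $x^k=qx^{k-1}+\theta z^k$.

Since $\alpha+(1-\alpha)q^2=q$, the interpolated level is $\ell_k$ and the interpolated center is $c^k$. Every completed step therefore has $f(x^k)\le\ell_k$, whatever the targets are.

**Proposition 4.1 (Cost and length of tracking).** *Suppose $\lambda_1\ge\dots\ge\lambda_N\ge f(z^\star)$ for some $z^\star\in\mathbb B(x^0,T)$. The targets may be chosen adaptively. Then the first $N$ steps are completed within*
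$$
C\eta^{-2}N\big(1+\theta N^{-\beta}T/t\big) \tag{6}
$$
*calls, and*
$$
\sum_{k=1}^N\|x^k-x^{k-1}\|\le C\eta^{-1}\big(T(\theta N)^{1-\beta}+tN\theta^{-\beta}\big). \tag{7}
$$

Appendix B.4 gives the proof. The points $z^k$ need not lie in any sublevel set. However, because the weights $p_j$ are nonincreasing, $qx^{k-1}+\theta b^k$ is a convex combination of the iterates $x^j$. Convexity places it in $S_{\ell_k}$, and this yields (4).

If $f_\star$ is known, take $\lambda_k=f_\star$ and $\theta=L/N$. The cost is then $\widetilde O(N+RLN^{-\beta})$, which balances at $N\approx(RL)^{1/(1+\beta)}$.

### 4.2 Level selection without the optimal value

Bisection on the target estimates the minimum over a larger ball.

**Lemma 4.2 (Probing a larger ball).** *Let $f(y)\le\ell<\infty$, $T\ge t$, and $0<\delta\le1/2$. With at most $C\eta^{-2}(T/t)^{1/(1+\beta)}\ln^2(2T/(t\delta))$ calls, one can find a number $v$ such that*
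$$
f_\star\le v\le F_T(y)+\delta\big(\ell-F_T(y)\big).
$$

The proof is in Appendix B.5. We use these probes to set the targets of a single long run. Define
$$
J=2\lceil\log_2(1/\varepsilon)\rceil,\qquad V=\max\{1,RJ^{-\beta}\},\qquad \theta=\tfrac12V^{-1/(1+\beta)},\qquad m=\lceil\theta^{-1}\ln(4J)\rceil .
$$
Let $\Lambda$ be the largest of $D$, $tJ$, and the right-hand side of (7) for $N=Jm$ and $T=D$.

Run Anchored BPM for $J$ blocks of $m$ steps. Before each block, apply Lemma 4.2 to the current pair $(x^k,\ell_k)$, with radius $4\Lambda/J$ and $\delta=1/(4J)$. Throughout the block, use as target the smallest value found by the probes so far.

**Theorem 4.3 (Accelerated objective-gap bound).** *Let $\ln2\le L\le R^{1/H}$. This method makes $\widetilde O((RL)^{1/(1+H)})$ calls, including the probes, and*
$$
f(x^{Jm})-f_\star\le\varepsilon(\ell_0-f_\star).
$$

See Appendix B.6. By the length bound, at least half of the blocks end well inside their probed ball. Each such block halves the certified gap $\ell_k-f_\star$.

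### 4.3 Saturation at high accuracy

The bound of Theorem 4.3 reaches $R^{1/H}$ at $L=R^{1/H}$. It does not need to grow further.

**Proposition 4.4 (Saturation).** *A minimizer can be found with $\widetilde O(R^{1/H})$ calls.*

This is proved in Appendix B.7 by anchoring without momentum.

## 5 Optimality of the exponent

**Theorem 5.1 (Polyhedral lower bound).** *There is $C_0=C_0(\rho)$ with the following property. Let $N=K+1$, $C_0N^H<R$, and $d\ge2N$. For every deterministic method making $K$ calls, there are a finite convex piecewise-affine $f$ satisfying Assumption 1 with $\Delta_0>0$, and admissible replies, for which the output obeys*
$$
f(\hat x)-f_\star\ \ge\ F_t(\hat x)-f_\star\ \ge\ \Big(1-\frac{C_0N^H}{R}\Big)^{N}\Delta_0. \tag{8}
$$
*This remains true if $f_\star$ is known and each call reveals $f(x)$, $f(u)$, and $F_t(x)$.*

*For every $B<\infty$ and all sufficiently large $d$, the same bound holds with probability at least $0.9$ for randomized methods whose centers and output lie in $\mathbb B(x^0,B)$.*

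The proof is in Appendix B.8. The hard function requires $N$ coordinates to be corrected in order. In an orthonormal basis, correcting each by $h$ takes a displacement of $h\sqrt N$. An approximate oracle can maintain the same order in a skewed basis, where a displacement of order $hN^H$ suffices. More stages therefore fit within distance $D$.

## 6 Errors measured by distance

Carmon et al. (2020) and Abdikarimova et al. (2026) measure error by the distance to an exact ball minimizer. The returned point may then lie outside $\operatorname{dom}f$. We ask for a point within distance $t$ of an approximate minimizer.

**Corollary 6.1 (Constant relative distance error).** *Fix $\sigma\in(0,1)$ and $\varepsilon\in(0,1/2]$. Suppose each call returns $F_t(x)$ and, when this is finite, a point within $\sigma t$ of a minimizer over $\mathbb B(x,t)$. As $R\to\infty$, the optimal deterministic number of calls guaranteeing $F_t(\hat x)-f_\star\le\varepsilon\Delta_0$ in all dimensions is*
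$$
R^{\pi/(\pi+\arccos\sigma)+o(1)}.
$$

Appendix B.10 gives the proof. Acceleration is thus possible for every error smaller than the radius. The corollary assumes that the optimal subproblem value is reported, which the two cited papers do not.

## 7 Discussion

A constant-factor error in the ball subproblem reduces acceleration by a precise amount, governed by the angle $\arcsin(1/\rho)$. The same scalar inequality, (9) below, drives both the method and the lower bound.

Three questions remain open. The bounds differ by powers of $\ln R$. The method uses the reported values, and we do not determine the complexity when only points are returned. Finally, the upper bound uses Euclidean geometry only in Theorem 3.1, so an analogue of that theorem would extend the method to other norms.

All counts concern calls at one radius on the unmodified objective. The lower bound does not apply to solvers that also expose subgradients or accept regularized objectives.

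# Appendix

## A Auxiliary results

Both lemmas below are used with the inequality
$$
|1-e^{i\psi}\cos\alpha|\le\sin\alpha\qquad(|\psi|\le\alpha\le\pi/2). \tag{9}
$$
It holds because $1-2\cos\psi\cos\alpha+\cos^2\alpha\le1-\cos^2\alpha$.

### A.1 The anchoring weights

**Lemma A.1.** *Let $\kappa_j=\sum_{i>j}w_i$ and $A(\zeta)=1-\sum_{j\ge1}w_j\zeta^j$. Then $\kappa_j\le C(j+1)^{-\beta}$. For $|\zeta|=1$ and $\zeta\ne1$,*
$$
|\arg A(\zeta)|\le\pi\beta/2,\qquad |A(\zeta)|\ge(|1-\zeta|/2)^\beta .
$$

*Proof.* The density of $Y$ is $\pi^{-1}\sin(\pi\beta)\,y^{\beta-1}(1-y)^{-\beta}$, which is at most $y^{\beta-1}$ on $(0,1/2]$. Hence, for $j\ge1$,
$$
\kappa_j=\mathbb E(1-\mu Y)^j\le\Gamma(\beta)(\mu j)^{-\beta}+e^{-\mu j/2}.
$$
This gives the first claim, with a constant uniform over $\beta\in[H/2,H]$.

Put $X=(1-\zeta)/(1-(1-\mu)\zeta)$. Then $|1-X|\le1$, so $\operatorname{Re}X\ge0$. Also $|X|\ge|1-\zeta|/2$. Summing the geometric series and substituting $s=Y/(1-Y)$ gives
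$$
A(\zeta)=\mathbb E\frac{1-\zeta}{1-(1-\mu Y)\zeta}=\mathbb E\frac{X}{(1-Y)X+Y}=\frac{\sin\pi\beta}{\pi}\int_0^\infty\frac{Xs^{\beta-1}}{X+s}\,ds=X^\beta .
$$
The remaining claims follow. ∎

### A.2 Babenko's basis

**Lemma A.2.** *There is $\nu=\nu(\rho)$ such that every $\mathbb R^N$ has a basis $\varphi_1,\dots,\varphi_N$ with the following properties. For each $k$, the vectors $\varphi_1,\dots,\varphi_k$ have the same span as the first $k$ standard vectors. Writing $y=\sum_j[y]_j\varphi_j$ and $\Pi_ky=\sum_{j\le k}[y]_j\varphi_j$, we have*
$$
\|\Pi_ky\|\le\rho\|y\|,\qquad |[y]_j|\le\nu\|y\|,\qquad \Big\|\sum_{j=1}^N\varphi_j\Big\|\le\nu N^H .
$$

*Proof.* Integrals are over the unit circle with normalized measure. Give the real span of $\zeta,\dots,\zeta^N$ the norm $\|P\|^2=\int|P|^2\omega$, where $\omega(\zeta)=|1-\zeta|^{1-2H}$. Identify this space with $\mathbb R^N$ by Gram–Schmidt, and let $\varphi_j=\zeta^j$. The span property is immediate.

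Let $P=\Pi_ky$, $Q=y-P$, and $\chi(\zeta)=(1-\zeta)^{1-2H}$. The product $\overline PQ$ contains only positive powers of $\zeta$, and $\chi$ is analytic in the disc and continuous on its closure. Thus $\int\overline PQ\chi=0$. Moreover, $|\chi|=\omega$ and $|\arg\chi|\le\alpha:=\pi/2-\pi H$. By (9),
$$
|\langle P,Q\rangle|=\Big|\int\overline PQ\,(\omega-\chi\cos\alpha)\Big|\le\sin\alpha\,\|P\|\|Q\|.
$$
Therefore $\|P+Q\|^2\ge\cos^2\alpha\,\|P\|^2=\rho^{-2}\|P\|^2$.

Cauchy–Schwarz gives $|[y]_j|^2\le\|y\|^2\int\omega^{-1}$, and this integral is finite because $H>0$. Finally,
$$
\Big\|\sum_j\varphi_j\Big\|^2\le\int\min\{N,2/|1-\zeta|\}^2\,|1-\zeta|^{1-2H}\le CN^{2H},
$$
as one sees by splitting the integral at $|1-\zeta|=1/N$. ∎

## B Proofs

### B.1 Proof of Lemma 2.1

An accepted reply lies in $S_\ell$. It reduces the distance to $c$ by at least $t/\gamma-\rho t\ge\eta t$. At most one reply is rejected, which gives the count.

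If the loop ends because $\|y-c\|\le t/\gamma$, the claim holds. Otherwise the last center is $x=(1-\tau)y+\tau c$ with $\tau=t/(\gamma\|y-c\|)<1$, and $F_t(x)\ge v>\ell$. So $\mathbb B(x,t)$ misses $S_\ell$. The distance to $S_\ell$ is convex and vanishes at $y$. Hence
$$
t\le\operatorname{dist}(x,S_\ell)\le\tau\operatorname{dist}(c,S_\ell),
$$
which is the required inequality. ∎

### B.2 Proof of Lemma 2.2

Let $p$ be the projection of $\hat c$ onto $S_{\hat\ell}$. We have $\tau\le(\ln3)/m<3/(2m)$. If $m\ge3e/(2t)$, then $\tau e\le t$, so the $i$th ball contains $(1-\tau)u_{i-1}+\tau p$. With $v_0=\ell$, convexity and (1) give
$$
v_i\le(1-\tau)v_{i-1}+\tau\hat\ell .
$$
Since $(1-\tau)^m=\alpha$, the stopping test succeeds.

The final value of $m$ is therefore at most $1+3e/t$, and fewer than $2m$ calls are made in total. Each reply is within $\rho t$ of its center. Unrolling the recursion gives $\|u_m-\alpha y-(1-\alpha)\hat c\|\le m\rho t$. ∎

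### B.3 Proof of Theorem 3.1

Translate so that $z^0=0$. Let $\xi_k=z^k$ for $1\le k\le N$, and $\xi_k=0$ for all other integers. Define
$$
\phi_k=\xi_k-\sum_{j\ge1}w_j\xi_{k-j},\qquad \psi_k=\xi_k-\sum_{j\ge1}w_j\xi_{k+j},\qquad r_k=\phi_k-\cos(\pi\beta)\,\psi_k .
$$
These sequences lie in $\ell^2(\mathbb Z;\mathbb R^d)$. With $\hat\xi(\zeta)=\sum_k\xi_k\zeta^k$, the Fourier series of $\phi$ and $\psi$ are $A\hat\xi$ and $\overline A\hat\xi$. By Lemma A.1, $\overline A/A$ has modulus one and argument at most $\pi\beta$ in absolute value. Inequality (9) and Parseval's identity give
$$
\|r\|_{\ell^2}\le\sin(\pi\beta)\,\|\phi\|_{\ell^2}. \tag{10}
$$

For $1\le k\le N$, the definitions give
$$
z^k-a^k=\phi_k,\qquad b^k-a^k=r_k+\cos(\pi\beta)\,\kappa_{N-k}\,z^\star .
$$
Thus (4) implies $\gamma\|\phi_k\|\le\|r_k\|+T\kappa_{N-k}+h$ for these $k$. For $k\le0$ we have $\phi_k=0$. For $k>N$ we have $\psi_k=0$, so $r_k=\phi_k$. In both cases $\gamma\|\phi_k\|\le\|r_k\|$.

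Minkowski's inequality, (10), and Lemma A.1 now yield
$$
\eta\|\phi\|_{\ell^2}\le T\Big(\sum_{j=0}^{N-1}\kappa_j^2\Big)^{1/2}+h\sqrt N\le CTN^{1/2-\beta}+h\sqrt N .
$$
The last step uses $\beta<H<1/2$. Hence $\|\phi\|_{\ell^2}\le M$, proving the first bound.

For $k\le N$, the increment $x^k-x^{k-1}$ is the $k$th coefficient of $\theta(1-\zeta)(1-q\zeta)^{-1}\hat\xi(\zeta)$, where $q=1-\theta$. On the circle, $|1-q\zeta|\ge\theta$, and $|1-\zeta|\le|1-q\zeta|+\theta\le2|1-q\zeta|$. Consequently $|1-q\zeta|\ge\theta^\beta(|1-\zeta|/2)^{1-\beta}$, and
$$
\frac{\theta|1-\zeta|}{|1-q\zeta|}\le2\theta^{1-\beta}\Big(\frac{|1-\zeta|}2\Big)^\beta\le2\theta^{1-\beta}|A(\zeta)| .
$$
Parseval's identity gives the second bound. The last assertion is the case $\theta=1$. ∎

### B.4 Proof of Proposition 4.1

The set $S_{\hat\ell_k}$ contains $q^2x^{k-1}+(1-q^2)z^\star$, so every step ends by Lemmas 2.1 and 2.2.

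For the analysis, put $\lambda_k=\lambda_N$ for $k>N$ and carry out step $N+1$ with any admissible replies. For $k>N+1$, set $z^k=z^\star$ and continue the recursions for $x^k$ and $\ell_k$. Convexity gives $f(x^k)\le\ell_k$ for all $k$, and the sequence $(x^k,\ell_k)$ is bounded.

*The look-ahead step is feasible.* Substituting $\theta z^i=x^i-qx^{i-1}$ gives
$$
qx^{k-1}+\theta b^k=q(1-p_0)x^{k-1}+\sum_{j\ge0}(p_j-qp_{j+1})x^{k+j}.
$$
The coefficients sum to one. They are nonnegative because $(p_j)$ is nonincreasing. The same combination of the levels equals
$$
q\ell_{k-1}+\theta\sum_{j\ge0}p_j\lambda_{k+j}\le\ell_k .
$$
The epigraph of $f$ is closed and convex, so $qx^{k-1}+\theta b^k\in S_{\ell_k}$.

For $k\le N+1$, Lemma 2.1 therefore gives
$$
\gamma\theta\|z^k-a^k\|=\gamma\|x^k-c^k\|\le t+\theta\|b^k-a^k\| .
$$
Theorem 3.1 applies with horizon $N+1$ and $h=t/\theta$, and
$$
M\le C\eta^{-1}\big(TN^{1/2-\beta}+t\sqrt N/\theta\big).
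$$
By Cauchy–Schwarz, the length is at most $2\sqrt N\theta^{1-\beta}M$. This proves (7).

*Counting calls.* Let $e_k=\operatorname{dist}(\hat c^k,S_{\hat\ell_k})$. By Lemmas 2.1 and 2.2, step $k$ makes at most $C\eta^{-1}(1+e_k/t)$ calls. Since $\lambda_{k+1}\le\lambda_k$, we have $\ell_{k+1}\le\hat\ell_k$, so $x^{k+1}\in S_{\hat\ell_k}$. It follows that
$$
e_k\le\|x^{k+1}-\hat c^k\|=\theta\|q(z^k-a^k)+z^{k+1}-a^k\|\le\theta\big(2\|z^k-a^k\|+\|z^{k+1}-z^k\|\big).
$$
Theorem 3.1 gives $\sum_{k\le N}e_k\le4\theta\sqrt NM$, and (6) follows. ∎

### B.5 Proof of Lemma 4.2

Write $F=F_T(y)$. Call the oracle at $y$ and let $v_0\ge f_\star$ be the reported value. Moving a fraction $t/T$ toward a minimizer over $\mathbb B(y,T)$ shows that $v_0\le(1-t/T)\ell+(t/T)F$. Thus
$$
\lambda^-:=\ell-(T/t)(\ell-v_0)\le F .
$$
Put $\lambda^+=\ell$.

To *test* a number $\lambda\le\ell$, run Anchored BPM from $(y,\ell)$ with constant target $\lambda$ and
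$$
\theta=\tfrac12(t/T)^{1/(1+\beta)},\qquad N=\lceil\theta^{-1}\ln(2/\delta)\rceil .
$$
Declare failure if the run would exceed the budget (6). Since $\theta N^{-\beta}T/t\le\theta^{1+\beta}T/t\le1$, this budget is at most $C\eta^{-2}N$. By Proposition 4.1, failure implies $\lambda<F$. Success produces a point of value at most $\lambda+\frac\delta2(\ell-\lambda)$.

Perform $\lceil\log_2(2T/(t\delta))\rceil$ bisection rounds. In each, test the midpoint of $[\lambda^-,\lambda^+]$, and move $\lambda^+$ to it on success and $\lambda^-$ on failure. Return
$$
v=\min\big\{v_0,\ \lambda^++\tfrac\delta2(\ell-\lambda^+)\big\}.
$$
Both entries bound attained values of $f$ from above, so $v\ge f_\star$.

If $v_0\le F$, the upper bound is immediate. Otherwise the initial interval has length at most $(T/t)(\ell-F)$. At the end, $\lambda^+-F\le\lambda^+-\lambda^-\le\frac\delta2(\ell-F)$. Hence
$$
v-F\le(1-\tfrac\delta2)(\lambda^+-F)+\tfrac\delta2(\ell-F)\le\delta(\ell-F).
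$$
Multiplying the budget by the number of rounds gives the count. ∎

### B.6 Proof of Theorem 4.3

The targets are nonincreasing and at least $f_\star$. Proposition 4.1 applies with $z^\star=x^\star$, so the main trajectory has length at most $\Lambda$. All its points are within $D+\Lambda\le2\Lambda$ of $x^\star$.

*Accuracy.* Consider a block from step $k$ to step $k+m$, with target $\lambda$. Put
$$
G=\ell_k-f_\star,\qquad G'=\ell_{k+m}-f_\star,\qquad F=F_{4\Lambda/J}(x^k).
$$
Lemma 4.2 gives $\lambda\le\ell_k$, so $G'\le G$. It also gives $\lambda\le F+\delta G$. Since $q^m\le\delta$,
$$
G'=\lambda-f_\star+q^m(\ell_k-\lambda)\le F-f_\star+2\delta G. \tag{11}
$$

Call the block *short* if $\|x^{k+m}-x^k\|\le2\Lambda/J$. By the length bound, at least $J/2$ blocks are short. In a short block, the point $(1-1/J)x^{k+m}+x^\star/J$ lies in $\mathbb B(x^k,4\Lambda/J)$. Convexity gives $F-f_\star\le(1-1/J)G'$. Substituting in (11) yields $G'\le2\delta JG=G/2$. Therefore
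$$
f(x^{Jm})-f_\star\le2^{-J/2}(\ell_0-f_\star)\le\varepsilon(\ell_0-f_\star).
$$

*Cost.* Since $J\le CL\le CR^{1/H}$, we have $\ln(4J)\le C\ln R$. For $N=Jm$ this gives $J\le\theta N=\widetilde O(J)$. In particular,
$$
\theta N^{-\beta}R\le\theta^{1+\beta}J^{-\beta}R\le1 .
$$
By (6), the main run costs $\widetilde O(N)=\widetilde O(JV^{1/(1+\beta)})$.

By (7), $\Lambda=\widetilde O(DJ^{1-\beta}+tJ\theta^{-1-\beta})=\widetilde O(tJV)$. The probe radius is thus $\widetilde O(tV)$, and the $J$ probes also cost $\widetilde O(JV^{1/(1+\beta)})$.

Finally, $JV^{1/(1+\beta)}=\max\{J,(RJ)^{1/(1+\beta)}\}$. This is at most $C(RL)^{1/(1+H)}$, because $L\le R^{1/H}$ and $(H-\beta)\ln(RJ)\le C$. ∎

### B.7 Proof of Proposition 4.4

Start from $z^0=x^0$ and $\ell_0=f(x^0)$. At step $k$, obtain a reply $(u,v)$ at $a^k$ and set $\ell_k=\min\{\ell_{k-1},v\}$. If $v\le\ell_{k-1}$, let $z^k=u$. Otherwise obtain $z^k$ by retracting $z^{k-1}$ toward $a^k$ at level $\ell_k$. In both cases $z^k\in S_{\ell_k}$.

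Suppose $\ell_N>f_\star$, and let $k\le N$. Since $\ell_k\le F_t(a^k)$, a point of $S_{\ell_k}$ in the interior of $\mathbb B(a^k,t)$ would be a local, hence global, minimizer. That would force $\ell_k=f_\star$. So $\operatorname{dist}(a^k,S_{\ell_k})\ge t$. With (1) and Lemma 2.1, this gives
$$
t\le\|z^k-a^k\|\le\gamma^{-1}\operatorname{dist}(a^k,S_{\ell_k}).
$$

Extend the sequence by $z^k=x^\star$ for $k>N$. The sublevel sets are nested, so $b^k\in S_{\ell_k}$ and (4) holds with $h=0$. Theorem 3.1 gives $t\sqrt N\le M=C\eta^{-1}DN^{1/2-\beta}$. Hence $N\le\bar N:=(CR/\eta)^{1/\beta}$.

These $N$ steps use at most
$$
2N+\frac1{\eta t}\sum_{k\le N}\|z^{k-1}-a^k\|\le2N+\frac{3\sqrt NM}{\eta t}\le\frac{5\bar N}{\eta}
$$
calls. The first step with $\ell_k=f_\star$ needs one further call. By (2) and the choice of $\beta$, the total is $\widetilde O(R^{1/H})$. Stop at this budget and output the latest $z^k$. ∎

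### B.8 Proof of Theorem 5.1

Take $x^0=0$ and the basis of Lemma A.2. Set $C_0=4\nu^2$ and
$$
h=\frac D{\nu N^H},\qquad q=1-\frac{4\nu t}h=1-\frac{C_0N^H}R,\qquad g(y)=\max_{1\le j\le N}q^j\,\big|[y]_j-h\big| .
$$
For a $d\times N$ matrix $U$ with orthonormal columns $U_1,\dots,U_N$, let $f(x)=g(U^\top x)$. The point $hU\sum_j\varphi_j$ is a minimizer of norm at most $D$. We have $f_\star=0$, $\Delta_0=qh$, and $F_t(x)=\min_{\mathbb B(U^\top x,t)}g$.

*One new direction per call.* Say that a center $x$ is *$k$-fresh* if $y=U^\top x$ satisfies $|[y]_j|\le\nu t$ for all $j\ge k$. In that case, on $\mathbb B(y,t)$, the $k$th term of $g$ is at least $q^k(h-2\nu t)$. Every later term is at most
$$
q^{k+1}(h+2\nu t)\le q^k(h-2\nu t).
$$
So $g$ is the maximum of its first $k$ terms on this ball, and
$$
F_t(x)\ge q^k(h-2\nu t)\ge q^{k}\Delta_0. \tag{12}
$$

Let $w$ be the vector of least norm such that $y+w$ minimizes $g$ over the ball. Reply with
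$$
u=x+U\Pi_kw. \tag{13}
$$
Then $\|u-x\|\le\rho t$. The first $k$ terms of $g$ agree at $y+\Pi_kw$ and $y+w$. The later terms at $y+\Pi_kw$ equal those at $y$, which are at most $F_t(x)$. Hence $f(u)=F_t(x)$, and the reply is admissible. It depends on $U$ only through $U^\top x$ and $U_1,\dots,U_k$. The three values in the theorem depend only on $U^\top x$.

*Deterministic methods.* Number the centers $x^1,\dots,x^K$ and put $x^N=\hat x$. After $x^k$ is announced, choose $U_k$ orthogonal to $x^1,\dots,x^k$ and $U_1,\dots,U_{k-1}$. This is possible when $d\ge2N$. The entries of $U^\top x^k$ from position $k$ onward are then zero, whatever happens later. So this vector is already determined, and $x^k$ is $k$-fresh. The replies (13) are consistent with the final $f$, and (12) with $k=N$ gives (8).

*Randomized methods.* Draw $U$ uniformly and condition on the method's random seed. Consider an auxiliary game in which, after announcing $x^k$, the method learns $U^\top x^k$ and then $U_k$. It can compute (13) from these data.

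Let $W$ be the span of the centers answered and the columns revealed so far, and let $P_W$ be the orthogonal projection onto it. An orthogonal map that fixes $W$ pointwise leaves the transcript unchanged. The conditional law of $U$ is therefore invariant under such maps. The space $W$ grows in two ways.

- A new center adds at most one unit vector $e\perp W$, which is determined by the transcript. Invariance gives $\mathbb E\langle e,U_j\rangle^2\le1/(d-2N)$.
- Revealing $U_k$ adds the unit vector $e$ parallel to $U_k-P_WU_k$. For $j>k$, orthogonality of the columns gives
$$
|\langle e,U_j\rangle|\le\frac{\|P_WU_k\|\,\|P_WU_j\|}{\sqrt{1-\|P_WU_k\|^2}} .
$$

Induction over these $2N$ stages shows that $\|P_WU_j\|\to0$ in probability as $d\to\infty$, for every unrevealed column and uniformly over methods. Since $\|x^k\|\le B$, it follows that $\langle U_j,x^k\rangle\to0$ in probability for $j\ge k$.

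By the span property in Lemma A.2, the coefficients $[U^\top x^k]_j$ with $j\ge k$ are fixed linear functions of these inner products. For large $d$, every $x^k$ is thus $k$-fresh with joint probability at least $0.9$. Let the real oracle use (13) while the centers are fresh, and exact replies afterward. Then (8) holds with probability at least $0.9$, and averaging gives a fixed $U$ with this property. ∎

### B.9 Proof of Theorem 1.1

The upper bound follows from Theorem 4.3 with $\ell_0=f(x^0)$ when $L\le R^{1/H}$, and from Proposition 4.4 otherwise.

For the lower bound, suppose that $C_0N^H\le R/2$ and $2C_0N^{1+H}<RL$. The factor in (8) is then at least $\exp(-2C_0N^{1+H}/R)>\varepsilon$. A successful method must therefore have $K+1\ge C^{-1}\Psi$. It also has $K\ge1$, since no single output serves both $|x-D|$ and $|x+D|$. ∎

### B.10 Proof of Corollary 6.1

Put $\rho=(1-\sigma^2)^{-1/2}$, so that $H=\pi^{-1}\arccos\sigma$.

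*Upper bound.* Let $\tilde u$ be the returned point and $u^\ast$ an exact ball minimizer within $\sigma t$ of it. For small $\tau>0$, move from $x$ a distance $\tau t$ in the direction of $\tilde u$, or in any direction if $\tilde u=x$. Call the result $u$. Define
$$
c_\tau=\sqrt{1-\sigma^2/(1-2\tau)^2},\qquad s=t\sqrt{1-2\tau c_\tau+\tau^2}<t .
$$
If $\|u^\ast-x\|\le(1-2\tau)t$, then $\|u-u^\ast\|\le(1-\tau)t\le s$. Otherwise the angle between $\tilde u-x$ and $u^\ast-x$ has cosine at least $c_\tau$, and the law of cosines again gives $\|u-u^\ast\|\le s$. Hence
$$
F_s(u)\le f(u^\ast)=F_t(x)=\min_{\mathbb B(x,t-s)}F_s .
$$
When $F_t(x)=+\infty$, take $u=x$.

The pair $(u,F_t(x))$ is thus a reply of type (1) for the proper, closed, convex function $F_s$, with radius $t-s$ and factor $\tau t/(t-s)$. This factor tends to $\rho$ as $\tau\to0$. The function $F_s$ has minimum $f_\star$ at $x^\star$, and $F_t\le F_s\le f$. Apply Theorem 4.3 to $F_s$ with $\ell_0=f(x^0)$. Since $\tau$ can be an arbitrarily small constant, the upper bound follows.

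*Lower bound.* Use the construction of Appendix B.8. At a $k$-fresh center, $g$ depends only on the first $k$ coefficients throughout the ball. The least-norm displacement $w$ is therefore orthogonal to $\ker\Pi_k$, so $\langle w,\Pi_kw\rangle=\|w\|^2$. It follows that
$$
\|w-\rho^{-2}\Pi_kw\|^2\le(1-\rho^{-2})\|w\|^2\le\sigma^2t^2 .
$$
Thus $x+\rho^{-2}U\Pi_kw$ is an admissible reply in the present model. It reveals the same information as (13), so the bound on $F_t(\hat x)$ in (8) applies. The calculation in Appendix B.9 completes the proof. ∎
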